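\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hpi}{\widehat\pi_{\lambda,h}}
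\newcommand{\hg}{\widehat\gamma}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\allowdisplaybreaks

\title{\bfseries Sharp Shared-Noise Contraction Bounds for\\
Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast two copies of the Moreau--Yosida unadjusted Langevin algorithm (MYULA) come together when they share their Gaussian increments. The target is $\pi\propto e^{-f-g}$, with $f$ convex and $L_f$-smooth and $g$ convex and $G$-Lipschitz. No strong convexity is assumed, and $f$ may vanish.
For every step size with $h(L_f+\lambda^{-1})\le1$, the answer is $1/(h\hg)$ iterations up to logarithms, where $\hg$ is the Poincar\'e gap of the invariant law of the algorithm. We then prove
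\[
  \hg\ge\frac{c\,\gamma_\lambda}{(1+hGR+h^2L_fR^2)^2},
  \qquad R\le G+\sqrt{L_fd},
\]
where $\gamma_\lambda$ is the gap of the smoothed target, and we give examples that attain this bound up to a universal constant.
For a smooth convex potential, the worst-case slowdown caused by discretization is therefore of order $(1+h^2L_f^2d)^2$, which reaches $d^2$ at $h\asymp1/L_f$.
The main tool is an exact identity, obtained by exchanging two consecutive noise vectors, that gives a sector inequality for the nonreversible Euler chain.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Posterior distributions in sparse regression and imaging often take the form
\[
  \pi(\dd x)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with a smooth convex data term $f$ and a convex Lipschitz penalty $g$.
MYULA \citep{DMP} samples approximately from $\pi$ by iterating
\[
  \hX_{k+1}=\hX_k-h\nabla U_\lambda(\hX_k)+\sqrt{2h}\,\xi_{k+1},
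  \qquad U_\lambda=f+g_\lambda,
\]
where $g_\lambda$ is the Moreau envelope of $g$ and the $\xi_k$ are independent standard Gaussian vectors.

\citet{XZpoisson} analyze this algorithm through a shared-noise coupling with the exact diffusion. They introduce a two-point drift matrix $A_\lambda=A^f+A^g_\lambda$ for which $\nabla U_\lambda(x)-\nabla U_\lambda(y)=A_\lambda(x,y)(x-y)$. Their shared-noise estimate bounds the nonsmooth part $A^g_\lambda$ from above, as a source of error. All contraction comes from the assumption $A^f\succeq mI$. However, two MYULA chains with the same increments satisfy
\[
  \hX_{k+1}-\hY_{k+1}=\bigl(I-hA_\lambda(\hX_k,\hY_k)\bigr)(\hX_k-\hY_k),
\]
and in this recursion $A^g_\lambda\succeq0$ is a source of contraction. This suggests our question: \emph{how much contraction does the shared-noise two-point curvature supply?} For a lasso posterior with fewer observations than unknowns, $m=0$, so the usual argument gives none.

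There are two obstacles. The curvature may vanish in most directions at most points, so the difference of the chains could rotate and avoid it. For the diffusion, reversibility rules this out, but the Euler chain is in general not reversible. In addition, for large stable steps the invariant law $\hpi$ can be almost singular with respect to the target, so the chain is not a small perturbation of the diffusion.

\paragraph{Main result.}
Let $\hg$ and $\gamma_\lambda$ be the Poincar\'e gaps of $\hpi$ and of $\pi_\lambda\propto e^{-U_\lambda}$, and let $L_\lambda=L_f+\lambda^{-1}$. Whenever $hL_\lambda\le1$, Theorem~\ref{thm:contraction} shows that two stationary chains with shared noise obey
\[
  \hg\,\E|\hX_n-\hY_n|^2\le4d\exp\left\{-\frac{c\,\hg\,hn}{1+hL_\lambda\log(ed/(h\hg))}\right\}.
\]
It also gives a bound for arbitrary starting points, and it shows that $c/(h\hg)$ iterations are necessary for every target.
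Theorem~\ref{thm:gap} relates $\hg$ to the target:
\[
  \hg\ge\frac{c\,\gamma_\lambda}{(1+\eta)^2},\qquad \eta=hGR+h^2L_fR^2 .
\]
Here $R$ is the drift scale of \citet{XZpoisson}, and $GR$ is their bound on the mean active trace. The quantity $\eta$ does not involve $\lambda$. Together, the theorems give synchronization after
\[
  N=\widetilde O\left(\frac{(1+\eta)^2}{\gamma_\lambda h}\right)
\]
iterations. Thus, for $\eta\le1$, the spectral gap of the target takes over the role of $m$.

Theorem~\ref{thm:sharp} shows that the factor $(1+\eta)^2$ is optimal. In particular, there is a convex $2$-smooth potential with gap of order one for which the unadjusted Langevin algorithm (ULA) needs at least $c(1+h^2d)^2/h$ iterations to synchronize. This is at least of order $\sqrt d$ for every $h\le1/8$, and of order $d^2$ at $h=1/8$. A well-conditioned strongly convex potential needs only $O(\log d)$ iterations at the latter step size.

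\paragraph{Proof approach.}
We study the operator that propagates tangent vectors, acting on $L^2(\hpi)$. A vector field that it barely contracts must be almost constant. To exclude such a field we need a substitute for reversibility. We obtain one by interpolating between two consecutive noise vectors. This expresses the nonsymmetric Dirichlet form of the chain as a sum of curvature terms along the shared-noise flow, and a matrix entropy controls the sum. To bound $\hg$, we show that first-moment concentration of $\hpi$ implies its Poincar\'e inequality. A relative-entropy estimate then transfers concentration from the target.

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim}--\ref{sec:results} contain the setting and the statements. The proofs are in Sections~\ref{sec:main-proof}--\ref{sec:example}.

\section{Related Work}\label{sec:related}

\paragraph{Bias bounds for MYULA and ULA.}
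The active-trace analysis of \citet{XZtrace}, the Poisson-corrector analysis of \citet{XZpoisson}, and the later near-linear bound of \citet{XZlinear} all assume that $f$ is $m$-strongly convex and use contraction at rate $m$. The same holds for the first-order ULA bound of \citet{PW}. These papers concern the distance between the invariant law and the target. We concentrate on the contraction rate, including step sizes at which that distance is large.

\paragraph{Contraction without strong convexity.}
The closest results we know for the Euler chain are those of \citet{LMM}, building on \citet{Monmarche}. They prove shared-noise contraction and a Poincar\'e inequality for the invariant law. Their drift need not be monotone, but it must be strongly contractive outside a ball, the diffusivity must be large, and the step must be small. We assume convexity and need none of these three conditions beyond $hL_\lambda\le1$.
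\citet{FGS} give qualitative synchronization criteria for diffusions.
Reflection-type couplings \citep{EM} and shifted divergences \citep{ATmix} yield mixing bounds without strong convexity. They modify the noise of one chain, so they do not describe the shared-noise flow.

\paragraph{The continuous-time model.}
For the diffusion, our tangent operator corresponds to the semigroup of the Witten Laplacian on one-forms. Its relation to the spectral gap, including equality of the two spectral bounds for strictly convex potentials under regularity conditions, goes back to \citet{Helffer} and \citet{Johnsen}. This is the model for Theorem~\ref{thm:contraction}, and we make no claim of novelty for the diffusion. Those arguments rely on self-adjointness. Sector conditions are a standard replacement for it \citep{Varadhan}. Our contribution is to prove one for the Euler chain at every step size with $hL_\lambda\le1$.

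\paragraph{Isoperimetry of the invariant law.}
\citet{VW} take a functional inequality for the invariant law of ULA as a hypothesis in their R\'enyi analysis. \citet{ATconc} prove subexponential tails for this law when the potential is convex. Theorems~\ref{thm:gap} and~\ref{thm:sharp} determine how much of the target's Poincar\'e inequality it inherits.
Our argument follows the principle of \citet{Milman} that concentration implies isoperimetry for log-concave measures, and the semigroup method of \citet{Ledoux}. Milman's theorem does not apply directly, because we do not know $\hpi$ to be log-concave. The entropy estimate that we use refines the splitting argument of \citet{DMM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a vector-valued map $u$, $\nabla u$ is the Jacobian and $\Var u$ is the sum of the coordinate variances. The letters $c,C$ denote positive universal constants. For a probability measure $\mu$, let $\gap(\mu)$ be the largest $\gamma$ such that
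\[
  \gamma\Var_\mu u\le\int|\nabla u|^2\dd\mu\qquad\text{for all Lipschitz }u,
\]
and let
\[
  \sigma(\mu):=\sup\Bigl\{\int|u-\mu(u)|\dd\mu:\ u:\R^d\to\R\text{ is $1$-Lipschitz}\Bigr\}.
\]
The outer Minkowski content of a Borel set $E$ is $\mu^+(E)$. For a density $\mu$, put $\cH(\mu)=\int\mu\log\mu$ and $\cJ(\mu)=\int|\nabla\log\mu|^2\dd\mu$.

\subsection{Moreau--Yosida regularization}

For convex $g$, the envelope $g_\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$ is convex, and its gradient
\[
  \nabla g_\lambda(x)=\lambda^{-1}\bigl(x-\prox_{\lambda g}(x)\bigr)\in\partial g\bigl(\prox_{\lambda g}(x)\bigr)
\]
is $\lambda^{-1}$-Lipschitz \citep{BC}. If $g$ is $G$-Lipschitz, then $|\nabla g_\lambda|\le G$ and $0\le g-g_\lambda\le\lambda G^2/2$. Derivatives of Lipschitz maps are always taken almost everywhere.

\subsection{Standard inequalities}

We use the following known results. For (F1) and (F2), see \citep{BGL}.
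\begin{enumerate}[label=(F\arabic*)]
\item A $1$-Lipschitz function $u$ of a standard Gaussian vector has variance at most one. If $0$ is a median of $u$, then $\Pp(u>t)\le\Pp(N(0,1)>t)$ for $t\ge0$. Every $a$-Lipschitz image $\mu$ of a standard Gaussian measure satisfies $\mu^+(E)\ge\cI(\mu(E))/a$. The Gaussian isoperimetric function $\cI$ is concave, symmetric about $1/2$, and at least $ct\sqrt{\log(1/t)}$ for $t\le1/2$.
\item If $\mu^+(E)\ge\theta\min\{\mu(E),1-\mu(E)\}$ for all $E$, then $\gap(\mu)\ge\theta^2/4$.
\item If $u$ is $1$-Lipschitz, then $\int\exp\{\sqrt{\gap(\mu)}\,(u-\mu(u))\}\dd\mu\le3$ \citep{BL}.
\item A log-concave $\mu$ satisfies $\gap(\mu)\ge c/\sigma(\mu)^2$. Two log-concave measures at total variation distance at most $1/2$ have gaps within a universal factor of each other \citep{Milman}.
\item Let $\rho$ and $\mu$ have finite second moments, let $\cH(\mu)<\infty$, and put $\rho_t=\rho*N(0,2tI)$. For $t>0$, $\cJ(\rho_t)=-\frac{\mathrm d}{\mathrm dt}\cH(\rho_t)$ is finite and nonincreasing. For $0<s<t$ \citep{AGS},
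\begin{gather*}
  W_2^2(\rho_t,\mu)\le W_2^2(\rho,\mu)-2\int_0^t\{\cH(\rho_a)-\cH(\mu)\}\dd a,\\
  W_2(\rho_s,\rho_t)\le(t-s)\sqrt{\cJ(\rho_s)} .
\end{gather*}
\end{enumerate}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

\begin{assumption}[Smooth component]\label{ass:f}
The function $f:\R^d\to\R$ is convex, and $\nabla f$ is $L_f$-Lipschitz with $L_f\ge0$. We put $\tau_f:=\operatorname{ess\,sup}\tr\nabla^2f\le dL_f$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
The function $g:\R^d\to\R$ is convex and $G$-Lipschitz, and $e^{-f-g}$ is integrable.
\end{assumption}

Set $U_\lambda=f+g_\lambda$, $\pi_\lambda\propto e^{-U_\lambda}$, and $L_\lambda=L_f+\lambda^{-1}$. Ordinary ULA is the case $g=0$, in which we read $G=0$ and $L_\lambda=L_f$. Our only condition on the step size is
\begin{equation}\label{eq:step}
  0<hL_\lambda\le1 .
\end{equation}
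MYULA is the chain
\begin{equation}\label{eq:myula}
  \hX_{k+1}=T(\hX_k)+\sqrt{2h}\,\xi_{k+1},\qquad T(x):=x-h\nabla U_\lambda(x),
\end{equation}
with kernel $Q$. It has a unique invariant law $\hpi$, which has a positive density and a finite second moment (Appendix~\ref{app:kernel}). A \emph{shared-noise pair} $(\hX_k,\hY_k)$ consists of two solutions of \eqref{eq:myula} with the same $(\xi_k)$, started independently of $(\xi_k)$.

\section{Main Results}\label{sec:results}

Define
\begin{gather}
  \hg:=\gap(\hpi),\qquad \gamma_\lambda:=\gap(\pi_\lambda),\qquad
  \ell:=\log\frac{ed}{h\hg},\\
  R:=\frac{G+\sqrt{G^2+4\tau_f}}2,\qquad \eta:=hGR+h^2L_fR^2 .
\end{gather}

\begin{theorem}[Shared-noise contraction]\label{thm:contraction}
Under Assumptions~\ref{ass:f}--\ref{ass:g} and \eqref{eq:step}, $0<h\hg\le1/2$. There is a universal $c>0$ such that, with
\[
  \vartheta:=\frac{c\,\hg}{1+hL_\lambda\ell},
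\]
every shared-noise pair satisfies the following for all $n\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\hX_0$ and $\hY_0$ both have law $\hpi$, with any joint law, then
\[
  \hg\,\E|\hX_n-\hY_n|^2\le4d\,e^{-\vartheta hn}.
\]
\item If $\hX_0=x$, $\hY_0=y$, and $r=\max\{W_2(\delta_x,\hpi),W_2(\delta_y,\hpi)\}$, then
\[
  \E|\hX_{2n}-\hY_{2n}|^2\le d\,|x-y|^2\exp\Bigl\{\frac{r^2}{4hn}-\vartheta hn\Bigr\}.
\]
\item Conversely, if $\hX_0$ and $\hY_0$ are independent with law $\hpi$, then
\[
  \hg\,\E|\hX_n-\hY_n|^2\ge c-4\hg hn .
\]
\end{enumerate}
\end{theorem}

The rate $\vartheta$ is a universal multiple of $\hg$ as soon as $hL_\lambda\le1/\ell$. Some restriction like \eqref{eq:step} is necessary. If $d=1$, $f=0$, $g=|\cdot|$, and $h\ge2\lambda$, then $|T'|\ge1$ almost everywhere, so infinitesimally close chains never contract.

\begin{theorem}[Gap of the invariant law]\label{thm:gap}
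Under Assumptions~\ref{ass:f}--\ref{ass:g} and \eqref{eq:step},
\begin{equation}\label{eq:gap}
  \hg\ge\frac{c\,\gamma_\lambda}{(1+\eta)^2}
  \qquad\text{and}\qquad
  \hg\ge\frac{c\,\gap(\pi)}{(1+\eta+\lambda G^2)^2}.
\end{equation}
Moreover, $\chi^2(\mu Q^n\Vert\hpi)\le(1+2h\hg)^{-n}\chi^2(\mu\Vert\hpi)$ for every initial law $\mu$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a target with $g=0$, $L_f=2$, and $\gap(\pi)\ge c$ such that, for every $0<h\le1/8$,
\[
  \eta\asymp h^2d\qquad\text{and}\qquad\hg\le\frac{C}{(1+h^2d)^2}.
\]
\item There is a target with $f=0$ and $G=6\sqrt{d-1}$ such that, for $\lambda=1/2$ and $h=1/8$, one has $\gamma_\lambda\ge c$, $\eta=hG^2$, and $\hg\le C/(1+\eta)^2$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:contraction}(c), shared-noise pairs for these targets need at least $c(1+\eta)^2/(\gamma_\lambda h)$ iterations to synchronize.

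\section{Proof of the Main Results}\label{sec:main-proof}

We derive Theorems~\ref{thm:contraction} and~\ref{thm:gap} from three propositions, which are proved in Sections~\ref{sec:sector} and~\ref{sec:stationary}. Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:example}.

\subsection{The tangent operator}\label{sec:tangent}

Unless stated otherwise, we measure lengths in units of $\sqrt{2h}$. The chain becomes
\[
  X_{k+1}=T(X_k)+\xi_{k+1},\qquad M:=\nabla T=I-A,\qquad 0\preceq A\preceq\alpha I,\qquad\alpha:=hL_\lambda\le1,
\]
where $A$ is the symmetric matrix $h\nabla^2U_\lambda$ at the corresponding point. Let $\nu$ be the rescaled invariant law. Its Poincar\'e constant is
\[
  P:=1/\gap(\nu)=1/(2h\hg).
\]
Because $\nu$ is a convolution with $N(0,I)$, linear test functions give $P\ge1$ and $\sigma(\nu)\ge1/2$.
From now on, $(X_k)$ is stationary, and $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L^2(\nu)$. We denote by $\Phi_n$ the random map that sends a starting point to the $n$th iterate.

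\begin{lemma}[Regularity of the kernel]\label{lem:kernel}
The point $\Phi_n(x)$ is $1$-Lipschitz in $x$ and $\sqrt n$-Lipschitz in $(\xi_1,\dots,\xi_n)$. For measurable $u\ge0$,
\begin{equation}\label{eq:harnack}
  \bigl(Q^nu(x)\bigr)^2\le e^{|x-y|^2/n}\,Q^n(u^2)(y).
\end{equation}
If $0\le u\le1$, then $Q^nu$ is $n^{-1/2}$-Lipschitz.
\end{lemma}

This lemma is standard, and Appendix~\ref{app:kernel} contains a proof. For vector fields, define
\begin{gather*}
  \cK V:=M\,QV,\qquad \kappa:=1-\norm{\cK}_{L^2(\nu)\to L^2(\nu)}^2\in[0,1],\\
  \cD(V):=\norm V^2-\norm{\cK V}^2,\qquad \cE(W):=\norm{\nabla W}^2+\ip{AW}W .
\end{gather*}
Note that $\nabla Qu=\cK\nabla u$ for scalar Lipschitz $u$.

\begin{lemma}[One-step dissipation]\label{lem:dissipation}
For every bounded or Lipschitz $V$,
\begin{equation}\label{eq:bessel}
  |\nabla QV(x)|^2\le\Var\bigl(V(X_1)\mid X_0=x\bigr),
  \qquad
  \norm{\nabla QV}^2\le\norm V^2-\norm{QV}^2 .
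\end{equation}
If $V$ is a vector field, then also
\begin{equation}\label{eq:dissipation}
  \cE(QV)\le\E\Var\bigl(V(X_1)\mid X_0\bigr)+\ip{A\,QV}{QV}\le\cD(V).
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\nabla QV(x)=\E[V(Tx+\xi)\xi^\top]M(x)$. Bessel's inequality and $0\preceq M\preceq I$ give the pointwise bound. Its integral is the second bound, by stationarity. Finally,
$\cD(V)=\E\Var(V(X_1)\mid X_0)+\ip{(I-M^2)QV}{QV}$ and $I-M^2\succeq A$.
\end{proof}

\begin{lemma}[Second moments along the flow]\label{lem:second}
Let $u:\R^d\to\R^d$ be $1$-Lipschitz. Put $u_n=u\circ\Phi_n$ and $S^u_n=\E[\nabla u_n^\top\nabla u_n]$. Then $0\preceq S^u_n\preceq I$, and
\begin{equation}\label{eq:S}
  S^u_{n+1}=M(QS^u_n)M,\qquad
  \norm{\tr S^u_n}\le d\,e^{-\kappa n/2},\qquad
  \sum_{n\ge0}\int\tr(A\,QS^u_n)\dd\nu\le\norm{\nabla u}^2 .
\end{equation}
\end{lemma}

\begin{proof}
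The map $u_{n+1}$ has the law of $x\mapsto u_n(Tx+\xi)$, with $\xi$ independent of $u_n$. The point $Tx+\xi$ has a density, so $u_n$ is almost surely differentiable there. The chain rule gives the recursion.
Since $|M(QS)M|\le|M\,QS|$, applying $\cK$ column by column yields $\norm{S^u_n}\le(1-\kappa)^{n/2}\sqrt d$. Now use $\tr S\le\sqrt d\,|S|$.
For the last claim, $\tr(A\,QS^u_n)\le\tr((I-M^2)QS^u_n)=Q\tr S^u_n-\tr S^u_{n+1}$, and the integrals telescope.
\end{proof}

\subsection{The three technical inputs}

\begin{proposition}[Concentration implies a gap]\label{prop:milman}
One has $P\le C\sigma(\nu)^2$. In particular, $P<\infty$.
\end{proposition}

The Dirichlet form of the chain, which is in general not symmetric, is
\[
  \cB(u,w):=\ip u{(I-Q)w}.
\]
It satisfies $2\cB(u,u)=\E|u(X_1)-u(X_0)|^2$.

\begin{proposition}[Sector inequality]\label{prop:sector}
Suppose $\kappa>0$, and put $\Lambda:=1+\alpha\log(ed/\kappa)$. For all $1$-Lipschitz $u,w:\R^d\to\R^d$,
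\begin{equation}\label{eq:sector}
  \cB(u,w)^2\le C\Lambda\bigl(\norm{\nabla u}^2+\kappa\bigr)\norm{\nabla w}^2 .
\end{equation}
\end{proposition}

\begin{proposition}[Stationary entropy]\label{prop:entropy}
One has $\KL(\hpi\Vert\pi_\lambda)\le C\eta$.
\end{proposition}

\subsection{Proof of the contraction theorem}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Since $1\le P<\infty$, we have $0<h\hg\le1/2$. The main task is to prove
\begin{equation}\label{eq:kappa}
  \kappa\ge\frac{c}{P\{1+\alpha\log(edP)\}} .
\end{equation}

\textbf{Step 1: $\kappa$ is positive.}
Let $V$ be bounded, with $\norm V=1$ and mean $v$. By Lemma~\ref{lem:dissipation} and the Poincar\'e inequality, $\norm{QV-v}^2\le P\cD(V)$. Hence
\begin{equation}\label{eq:almost-constant}
  1-|v|^2=\norm{V-v}^2=\E\Var\bigl(V(X_1)\mid X_0\bigr)+\norm{QV-v}^2\le2P\cD(V),
\end{equation}
and $\ip{Av}v\le2\ip{A\,QV}{QV}+2\norm{QV-v}^2\le4P\cD(V)$.
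If $\kappa=0$, then $\cD(V)$ can be arbitrarily small, so $\int A\dd\nu$ is singular. As $\nu$ has a positive density, $U_\lambda$ is then affine along all lines in some direction. This contradicts the integrability of $e^{-U_\lambda}$.

\textbf{Step 2: a Lipschitz field with small energy.}
We may assume $\kappa P\le1/100$, since otherwise \eqref{eq:kappa} holds. Choose $V$ as above with $\cD(V)\le2\kappa$. By \eqref{eq:almost-constant}, $\norm{V-v}\le1/5$ and $24/25\le|v|^2\le1$.
Let $\widetilde V=V/\max\{1,|V|\}$ be the projection of $V$ onto the unit ball, and put $W=Q\widetilde V$. Then $|W|\le1$, and $W$ is $1$-Lipschitz by \eqref{eq:bessel}. The projection is $1$-Lipschitz and fixes $v$, so
\begin{equation}\label{eq:W}
  \ip Wv=\ip{\widetilde V}v\ge\frac{24}{25}-\frac15\ge\frac34,
  \qquad
  \norm{\nabla W}^2\le\E\Var\bigl(V(X_1)\mid X_0\bigr)\le2\kappa .
\end{equation}
The projection multiplies $V$ by a scalar in $[0,1]$. Jensen's inequality, $A\preceq I$, and \eqref{eq:dissipation} therefore give
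\[
  \ip{AW}W\le\E\bigl[V(X_1)^\top A(X_0)V(X_1)\bigr]\le\cD(V)\le2\kappa .
\]
Applying Proposition~\ref{prop:sector} with $u=w=W$, we obtain
\begin{equation}\label{eq:shifted}
  \E\bigl[W(X_0)^\top A(X_1)W(X_0)\bigr]\le2\ip{AW}W+4\cB(W,W)\le C\Lambda\kappa .
\end{equation}

\textbf{Step 3: testing against a linear observable.}
Put $Y_k=Q\cK^kv$. These fields are bounded by one and $1$-Lipschitz, with $Y_0=v$ and $Y_{k+1}=Q(MY_k)$. By \eqref{eq:dissipation},
\[
  \sum_{k\ge0}\cE(Y_k)\le\sum_{k\ge0}\cD(\cK^kv)\le1 .
\]
Proposition~\ref{prop:sector}, \eqref{eq:W}, \eqref{eq:shifted}, and Cauchy--Schwarz give
\[
  \ip W{Y_k-Y_{k+1}}=\cB(W,Y_k)+\E\bigl[W(X_0)^\top A(X_1)Y_k(X_1)\bigr]\le C\sqrt{\Lambda\kappa\,\cE(Y_k)} .
\]
Summing over $k<n$ yields
\begin{equation}\label{eq:sum}
  \tfrac34\le\norm{Y_n}+C\sqrt{\Lambda\kappa n}.
\end{equation}
Let $u(x)=v\cdot x$, so that $\cK^kv=\nabla Q^ku$. The norms of these fields are nonincreasing in $k$. By \eqref{eq:bessel},
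\[
  n\norm{Y_n}^2\le\sum_{k=1}^n\norm{\nabla Q^ku}^2\le\Var_\nu u\le P .
\]
With $n=\lceil16P\rceil$, \eqref{eq:sum} gives $\kappa^{-1}\le CP\Lambda$. Since $\Lambda\le C\sqrt{d/\kappa}$, it follows that $\kappa^{-1}\le CdP^2$. Hence $\Lambda\le C\{1+\alpha\log(edP)\}$, which proves \eqref{eq:kappa}. In particular, $\kappa/2\ge\vartheta h$ for a suitable $c$.

\textbf{Step 4: the two-point bounds.}
Let $S_n$ be the field of Lemma~\ref{lem:second} for the identity map. For (a), condition on the noise and compare each chain with $\int\Phi_n\dd\nu$. This gives
\[
  \E|\hX_n-\hY_n|^2\le4\E\Var_\nu\Phi_n\le4P\int\tr S_n\dd\nu\le4Pd\,e^{-\kappa n/2}.
\]

For (b), the recursion in \eqref{eq:S} gives $\tr S_{2n}\le Q^n\tr S_n$. Take logarithms in \eqref{eq:harnack}, integrate the second point against $\nu$, and use Jensen's inequality. For almost every $z$,
\[
  \tr S_{2n}(z)\le\exp\Bigl\{\frac{W_2^2(\delta_z,\nu)}{2n}\Bigr\}\norm{\tr S_n}
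  \le d\exp\Bigl\{\frac{W_2^2(\delta_z,\nu)}{2n}-\frac{\kappa n}2\Bigr\}.
\]
Integrate $\nabla\Phi_{2n}$ along almost every translate of the segment $[x,y]$, and let the translation tend to zero. Since $z\mapsto W_2^2(\delta_z,\nu)$ is convex, its maximum on the segment is attained at an endpoint. This proves (b).

For (c), Proposition~\ref{prop:milman} provides a $1$-Lipschitz scalar $u$ with $\Var_\nu u\ge cP$. By Lemma~\ref{lem:kernel} and (F1), $\Var(u(X_n)\mid X_0)\le n$. Therefore
\[
  \E|\hX_n-\hY_n|^2\ge\E\bigl|Q^nu(\hX_0)-Q^nu(\hY_0)\bigr|^2=2\Var_\nu Q^nu\ge2(cP-n).
\]
Returning to the original units gives the three statements.
\end{proof}

\subsection{Proof of the gap theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We use the original units. Let $\mu$ be $\pi_\lambda$ or $\pi$, and let $u$ be $1$-Lipschitz. The variational formula for relative entropy and (F3) give
\[
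  \sqrt{\gap(\mu)}\int|u-\mu(u)|\dd\hpi\le\KL(\hpi\Vert\mu)+\log6 .
\]
Centering at $\hpi(u)$ instead costs at most a factor two. Proposition~\ref{prop:milman} is scale invariant, so
\[
  \hg\ge\frac{c}{\sigma(\hpi)^2}\ge\frac{c\,\gap(\mu)}{\{1+\KL(\hpi\Vert\mu)\}^2}.
\]
Proposition~\ref{prop:entropy} and $\mathrm d\pi_\lambda/\mathrm d\pi\le e^{\lambda G^2/2}$ now prove \eqref{eq:gap}.
For bounded mean-zero $u$, \eqref{eq:bessel} and the Poincar\'e inequality give $(1+2h\hg)\norm{Qu}^2\le\norm u^2$. The adjoint of $Q$ has the same norm on mean-zero functions, which is the $\chi^2$ bound.
\end{proof}

\section{Noise Exchange and the Sector Inequality}\label{sec:sector}

\subsection{An exact formula for the Dirichlet form}

Let $\xi'$ be an additional independent standard Gaussian vector. For $0\le s\le1$, put
\begin{equation}\label{eq:Xs}
  X_1^s:=T(X_0)+\zeta_s,\qquad \zeta_s:=s\xi_1+(1-s)\xi_2+\sqrt{2s(1-s)}\,\xi' .
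\end{equation}
Each $\zeta_s$ is standard Gaussian, so $(X_0,X_1^s)$ has the law of $(X_0,X_1)$. As $s$ decreases from $1$ to $0$, the noise of the first step is replaced by that of the second.

\begin{lemma}[Noise-exchange identity]\label{lem:exchange}
Suppose $\kappa>0$. Let $u,w:\R^d\to\R^d$ be $1$-Lipschitz. Put $u_n=u\circ\Phi_n$ and $w_n=w\circ\Phi_n$, where $\Phi_n$ is independent of $(X_0,\xi_1,\xi_2,\xi')$. Then
\begin{equation}\label{eq:exchange}
  \cB(u,w)=\sum_{n\ge0}\int_0^1\E\tr\bigl[\nabla u_n(X_1^s)\,A(X_1)\,\nabla w_n(X_2)^\top\bigr]\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(x)=Tx+\xi_2$, and set $p(s)=\E[u(X_1^s)\cdot w(X_2)]$. We have $X_1^1=X_1$, $X_1^0=\Phi(X_0)$, and $X_2=\Phi(X_1)$. The map $\Phi$ is independent of the stationary pair $(X_0,X_1)$. Consequently,
\begin{equation}\label{eq:endpoints}
  \cB(u,w)=\ip uw-p(1),\qquad \E\,\cB(u\circ\Phi,w\circ\Phi)=\ip uw-p(0).
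\end{equation}

For scalar Lipschitz functions $F$ and $H$, Gaussian interpolation gives
\begin{equation}\label{eq:interpolation}
  \E\bigl[\{F(\zeta_1)-F(\zeta_0)\}H(\xi_1,\xi_2)\bigr]
  =\int_0^1\E\bigl[\nabla F(\zeta_s)\cdot(\nabla_{\xi_1}H-\nabla_{\xi_2}H)\bigr]\dd s .
\end{equation}
To check this for smooth functions, differentiate in $s$ and integrate by parts in $\xi_1$, $\xi_2$, and $\xi'$. The terms containing $\Delta F$ have total coefficient $s-(1-s)+(1-2s)=0$. The Lipschitz case follows by approximating $F$ and $H$ in their Gaussian Sobolev spaces.

Apply \eqref{eq:interpolation} conditionally on $X_0$, to each coordinate of $u$ and $w$. Since $X_2=T(TX_0+\xi_1)+\xi_2$, the derivatives of $X_2$ in $\xi_1$ and $\xi_2$ are $M(X_1)$ and $I$. Their difference is $-A(X_1)$. With \eqref{eq:endpoints}, this gives
\[
  \cB(u,w)-\E\,\cB(u\circ\Phi,w\circ\Phi)
  =\int_0^1\E\tr\bigl[\nabla u(X_1^s)A(X_1)\nabla w(X_2)^\top\bigr]\dd s .
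\]
Now apply this identity to $(u_n,w_n)$. The pair $(u_n\circ\Phi,w_n\circ\Phi)$ has the law of $(u_{n+1},w_{n+1})$, so the left-hand sides telescope. The remainder tends to zero, because Lemma~\ref{lem:second} gives
\[
  |\E\,\cB(u_n,w_n)|\le2\E\sqrt{\Var_\nu u_n\,\Var_\nu w_n}\le2Pd\,e^{-\kappa n/2}.\qedhere
\]
\end{proof}

Cauchy--Schwarz in \eqref{eq:exchange}, with the weight $A(X_1)\succeq0$, gives
\[
  \cB(u,w)^2\le
  \Bigl(\sum_{n\ge0}\int_0^1\E\tr\bigl[A(X_1)S^u_n(X_1^s)\bigr]\dd s\Bigr)
  \Bigl(\sum_{n\ge0}\E\tr\bigl[A(X_1)S^w_n(X_2)\bigr]\Bigr).
\]
By the last bound in \eqref{eq:S}, the second factor is at most $\norm{\nabla w}^2$. Proposition~\ref{prop:sector} therefore follows once we show, uniformly in $s$, that
\begin{equation}\label{eq:goal}
  \sum_{n\ge0}\E\tr\bigl[A(X_1)S^u_n(X_1^s)\bigr]\le C\Lambda\norm{\nabla u}^2+C\kappa .
\end{equation}
The difficulty is that $A$ and $S^u_n$ are evaluated at two different successors of $X_0$.

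\subsection{A matrix entropy estimate}

Write $S_n=S^u_n$. For $\epsilon>0$ and $S\succeq0$, let $\Theta(S)=(S+\epsilon I)^{1/2}$.

\begin{lemma}[Total fluctuation of the square root]\label{lem:entropy}
The numbers $e_n:=\E|\Theta(S_n(X_1))-\Theta(QS_n(X_0))|^2$ satisfy
\[
  \sum_{n\ge0}e_n\le\log(1+1/\epsilon)\,\norm{\nabla u}^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=\int_0^t\log(1+z/\epsilon)\dd z$, which is nonnegative and increasing on $[0,\infty)$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
\[
  \phi(t)-\phi(t')-\phi'(t')(t-t')\ge\bigl(\sqrt{t+\epsilon}-\sqrt{t'+\epsilon}\bigr)^2 .
\]
Apply this to each pair of eigenvalues of two matrices $S,S'\succeq0$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum. As in Klein's inequality, the result is
\[
  \tr\phi(S)-\tr\phi(S')-\tr[\phi'(S')(S-S')]\ge|\Theta(S)-\Theta(S')|^2 .
\]
Take $S=S_n(X_1)$ and $S'=QS_n(X_0)=\E[S\mid X_0]$. The linear term has mean zero, so
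\[
  e_n\le\int\tr\phi(S_n)\dd\nu-\int\tr\phi(QS_n)\dd\nu .
\]
The matrix $S_{n+1}=M(QS_n)M$ has the same eigenvalues as $(QS_n)^{1/2}M^2(QS_n)^{1/2}\preceq QS_n$. Hence $\tr\phi(S_{n+1})\le\tr\phi(QS_n)$, and the bounds on $e_n$ telescope. Finally, $S_0\preceq I$ gives $\tr\phi(S_0)\le\log(1+1/\epsilon)\tr S_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sector}]
The pairs $(X_0,X_1^s)$ and $(X_0,X_1)$ have the same law. Comparing both with $\Theta(QS_n(X_0))$ gives
$\E|\Theta(S_n(X_1^s))-\Theta(S_n(X_1))|^2\le4e_n$. Since $A\preceq\alpha I\preceq I$,
\begin{align}
  \E\tr\bigl[A(X_1)S_n(X_1^s)\bigr]
  &\le\E\bigl|A(X_1)^{1/2}\Theta(S_n(X_1^s))\bigr|^2\notag\\
  &\le2\int\tr(AS_n)\dd\nu+2\epsilon d+8\alpha e_n .\label{eq:early}
\end{align}
Because $MAM\preceq A$, we have $\tr(AS_{n+1})\le\tr(A\,QS_n)$. Thus \eqref{eq:S} gives $\sum_n\int\tr(AS_n)\dd\nu\le2\norm{\nabla u}^2$. By \eqref{eq:S}, the left-hand side of \eqref{eq:early} is also at most $de^{-\kappa n/2}$.

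Choose
\[
  N=\Bigl\lceil\frac2\kappa\log\frac{ed}{\kappa^2}\Bigr\rceil,\qquad\epsilon=\frac\kappa{Nd}.
\]
Use \eqref{eq:early} for $n<N$ and the exponential bound for $n\ge N$. By Lemma~\ref{lem:entropy}, the sum in \eqref{eq:goal} is at most
\[
  \bigl\{4+8\alpha\log(1+1/\epsilon)\bigr\}\norm{\nabla u}^2+6\kappa .
\]
Since $\log(1+1/\epsilon)\le C\log(ed/\kappa)$, this proves \eqref{eq:goal}.
\end{proof}

\section{Stationary Estimates for the Invariant Law}\label{sec:stationary}

\subsection{From concentration to the Poincar\'e inequality}

Write $\sigma=\sigma(\nu)\in[1/2,\infty)$, and fix
\[
  \delta=10^{-3},\qquad n=\lceil\sigma^2/\delta^4\rceil,\qquad a=\sqrt n\le C\sigma .
\]

\begin{lemma}[Exponential concentration]\label{lem:concentration}
If $B$ is closed and $\nu(B)\ge1-\delta$, then $\nu(\dist(\cdot,B)>t)\le8e^{-t/a}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel}, $Q^n1_{B^c}$ is $a^{-1}$-Lipschitz, and its mean is at most $\delta$. Markov's inequality shows that the closed set $B'=\{Q^n1_{B^c}\le2\delta\}$ satisfies
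\[
  1-\nu(B')\le\sigma/(a\delta)\le\delta .
\]

Suppose that $\dist(x',B')\le a$, and put $Z=\dist(\Phi_n(x'),B)/a$. By \eqref{eq:harnack}, $\Pp(Z>0)\le\sqrt{2e\delta}<1/2$. The variable $Z$ is a $1$-Lipschitz function of the noise, so (F1) gives $\E e^{2Z}\le1+e^2$. By Cauchy--Schwarz,
\[
  \E e^Z\le1+(2e\delta)^{1/4}(1+e^2)^{1/2}\le2 .
\]
Every $x$ lies within distance $(\dist(x,B')-a)_+$ of such a point $x'$, and $\Phi_n$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:drift}
  \Delta:=\bigl\{\dist(\Phi_n(x),B)-(\dist(x,B')-a)_+\bigr\}_+
  \quad\text{satisfies}\quad\E e^{\Delta/a}\le2 .
\end{equation}

Set $B_0=B$ and $B_{j+1}=B_j'$. Extend the stationary chain to negative times, and let $\varrho_j=\dist(X_{-jn},B_j)$. By \eqref{eq:drift} and the Markov property,
\[
  \varrho_j\le(\varrho_{j+1}-a)_++\Delta_j,\qquad \E e^{(\Delta_0+\dots+\Delta_k)/a}\le2^{k+1}.
\]
Iterating $J$ times gives
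\[
  \varrho_0\le\max\Bigl\{\max_{0\le k<J}\Bigl(\sum_{j\le k}\Delta_j-ka\Bigr),\ \varrho_J+\sum_{j<J}\Delta_j-Ja\Bigr\}.
\]
The function $\dist(\cdot,B_J)$ vanishes on a set of measure at least $1/2$, so $\E\varrho_J\le2\sigma$. The last entry of the maximum is therefore positive with probability at most $20\sigma/(Ja)+2^Je^{-0.9J}$, which tends to zero. A union bound yields
\[
  \Pp(\varrho_0>t)\le\sum_{k\ge0}2^{k+1}e^{-k-t/a}\le8e^{-t/a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:milman}]
We adapt the argument of \citet{Ledoux}. Each $Q^k(x,\cdot)$ is a $\sqrt k$-Lipschitz image of a standard Gaussian measure. For a Borel set $E$, stationarity, (F1), and Fatou's lemma give
\begin{equation}\label{eq:perimeter}
  \nu^+(E)\ge k^{-1/2}\int\cI(u)\dd\nu,\qquad u:=Q^k1_E .
\end{equation}
The right-hand side is unchanged when $E$ is replaced by its complement. By (F2), it suffices to bound it below by $cv/\sigma$, for a suitable $k$, when $0<v:=\nu(E)\le1/2$. Put $v_0=\delta^{10}$.

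If $v\ge v_0$, take $k=\lceil16\sigma^2/v_0^2\rceil$. Lemma~\ref{lem:kernel} gives $\int|u-v|\dd\nu\le v_0/4$. Hence $v_0/2\le u\le3/4$ on a set of measure at least $1/2$, and the right-hand side of \eqref{eq:perimeter} is at least $c/\sigma$.

If $v<v_0$, take $t=\log(1/v)$ and $k=\lceil8a^2t\rceil$. The closed set $B=\{u\le v/\delta\}$ has measure at least $1-\delta$. Whenever $\dist(x,B)\le2at$, \eqref{eq:harnack} gives
\[
  u(x)^2\le e^{t/2}v/\delta\le v^{2/5}.
\]
By Lemma~\ref{lem:concentration}, the remaining points have measure at most $8v^2\le v/2$. As $\int u\dd\nu=v$ and $u\le1$, it follows that $\int_{\{u\le v^{1/5}\}}u\dd\nu\ge v/2$. On this set, $\cI(u)\ge cu\sqrt t$. The right-hand side of \eqref{eq:perimeter} is thus at least $cv\sqrt{t/k}\ge cv/\sigma$.
\end{proof}

\subsection{The stationary entropy}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We return to the original units. Write $\nu=\hpi$, $U=U_\lambda$, $b=\nabla U$, and $\beta=\norm b$. Let $X_0,X_1$ be consecutive states of the stationary chain, and let $\rho$ be the law of $TX_0$. Then $\nu=\rho*N(0,2hI)$.

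\textbf{Step 1: drift moments.}
For every $y$, $\E f(y+\sqrt{2h}\,\xi)\le f(y)+h\tau_f$. Stationarity, smoothness of $f$, and $hL_f\le1$ give
\[
  0=\E[f(X_1)-f(X_0)]\le h\tau_f-h\ip{\nabla f}b+\tfrac12L_fh^2\beta^2\le h\bigl(\tau_f+G\beta-\tfrac12\beta^2\bigr).
\]
Hence $\beta\le2R$. The inequality
$|\nabla f(x)-\nabla f(y)|^2\le2L_f\{f(x)-f(y)-\nabla f(y)\cdot(x-y)\}$
gives $\E|\nabla f(X_1)-\nabla f(TX_0)|^2\le2hL_f\tau_f$. Since $\tau_f\le R^2$,
\begin{equation}\label{eq:Gamma}
  \Gamma:=\E|b(X_1)-b(X_0)|^2\le\bigl(2G+hL_f\beta+\sqrt{2hL_f\tau_f}\bigr)^2\le C(G^2+hL_fR^2).
\end{equation}

\textbf{Step 2: the two substeps.}
Convexity gives $|Tx-z|^2\le|x-z|^2-2h\{U(x)-U(z)\}+h^2|b(x)|^2$. Integrating over an optimal coupling, we get
\[
  W_2^2(\rho,\pi_\lambda)\le W_2^2(\nu,\pi_\lambda)-2h\{\nu(U)-\pi_\lambda(U)\}+h^2\beta^2 .
\]
By (F5), $\cH(\rho_t)\ge\cH(\nu)+(h-t)\cJ(\nu)$ for $0<t\le h$, and therefore
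\[
  W_2^2(\nu,\pi_\lambda)\le W_2^2(\rho,\pi_\lambda)-2h\{\cH(\nu)-\cH(\pi_\lambda)\}-h^2\cJ(\nu).
\]
Adding these inequalities yields
\begin{equation}\label{eq:KL}
  0\le\KL(\nu\Vert\pi_\lambda)\le\tfrac h2\bigl\{\beta^2-\cJ(\nu)\bigr\}.
\end{equation}

\textbf{Step 3: a lower bound on the Fisher information.}
Put $F=e^{h\Delta}U$ and $V=h^{-1}\int_0^he^{t\Delta}b\dd t$, where $e^{t\Delta}$ is convolution with $N(0,2tI)$. Then $h\Div V=F-U$. The function $F$ is convex, $\nu(U)=\E F(TX_0)$, and $\nabla F(TX_0)=\E[b(X_1)\mid X_0]$. Hence
\[
  \nu(\Div V)=h^{-1}\E[F(X_0)-F(TX_0)]\ge\E[b(X_1)\cdot b(X_0)]=\beta^2-\Gamma/2 .
\]
Integration by parts gives $\cJ(\nu)\ge2\nu(\Div V)-\norm V^2$, so
\[
  \beta^2-\cJ(\nu)\le\Gamma+\norm V^2-\beta^2 .
\]
By \eqref{eq:KL}, $\cJ(\nu)\le\beta^2$. Thus (F5) gives $W_2(\nu,\nu*N(0,2tI))\le h\beta$ for $t\le h$. Jensen's inequality and $|b(x)-b(y)|\le L_f|x-y|+2G$ then show that $\norm V\le\beta+hL_f\beta+2G$. Using \eqref{eq:Gamma}, $\beta\le2R$, and $G\le R$, we conclude that
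\[
  \beta^2-\cJ(\nu)\le C(GR+hL_fR^2).
\]
Substitution in \eqref{eq:KL} completes the proof.
\end{proof}

\section{Targets That Are Slowed by Discretization}\label{sec:example}

We prove Theorem~\ref{thm:sharp}, in the original units. The Euler scheme increases the typical radius of a high-dimensional Gaussian by about $h\sqrt d$. We add one coordinate that can move freely over a range proportional to the square of this excess radius.

\subsection{The two potentials}

Let $k=d-1$. For $x=(s,y)\in\R\times\R^k$, put $r=|y|-\sqrt k$. Let $\Psi$ be the Moreau envelope, with parameter one, of the convex function $\max\{|s|,r_+^2\}$. Define
\[
  U(s,y)=\tfrac12|y|^2+\Psi(s,y),\qquad
  \widetilde U(x)=\min_{x'}\{U(x')+G|x-x'|\},\qquad G=6\sqrt k .
\]
For part (a), we take $f=U$ and $g=0$. Then $L_f=2$ and $k\le\tau_f\le2d$, so $\eta\asymp h^2d$.
For part (b), the convex conjugate $\widetilde U^*$ is the restriction of $U^*$ to the ball of radius $G$, and it is $\frac12$-strongly convex. Thus $g=(\widetilde U^*-\frac14|\cdot|^2)^*$ is convex and $G$-Lipschitz, and $g_{1/2}=\widetilde U$. We take this $g$ and $f=0$.

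\begin{lemma}[Structure of the drift]\label{lem:structure}
Each $V\in\{U,\widetilde U\}$ is even in $s$ and has the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|\partial_sV|\le1$ and $s\,\partial_sV\ge0$;
\item $\nabla_yV=\omega\,y/|y|$, where $\min\{|y|,2\sqrt k\}\le\omega\le|y|+2r_+$;
\item $\partial_sV=0$ if $r>0$ and $9|s|<\min\{r^2,k\}$.
\end{enumerate}
Moreover, $\widetilde U=U$ on $\{|y|\le2\sqrt k\}$.
\end{lemma}

\begin{proof}
Let $x'=(s',y')$ be the proximal point defining $\Psi(x)$, and let $r'=|y'|-\sqrt k$. For some $\theta\in[0,1]$ and some subgradient $z$ of $|\cdot|$ at $s'$,
\[
  \nabla\Psi(x)=x-x'=\bigl((1-\theta)z,\ 2\theta r'_+\,y'/|y'|\bigr),
\]
with $\theta=1$ if $|s'|<(r'_+)^2$. Hence $s'$ lies between $0$ and $s$, $y'$ lies between $0$ and $y$, and $r'\le r\le r'+2r'_+$. In particular, $r'\ge r/3$ when $r>0$. This proves (i)--(iii) for $U$.

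Now let $x'$ be a minimizer defining $\widetilde U(x)$. Then $\nabla\widetilde U(x)=\nabla U(x')$ and $x-x'=t\nabla U(x')$ with $t\ge0$, where $t=0$ unless $|\nabla U(x')|=G$. Again $s'$ lies between $0$ and $s$, and $y'$ lies between $0$ and $y$. Since $|\nabla U|\le5\sqrt k$ on $\{r\le\sqrt k\}$, either $x'=x$ or $r\ge r'>\sqrt k$. The claims for $\widetilde U$ follow in both cases.
\end{proof}

\subsection{The gaps before and after discretization}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: the targets.}
Consider first $\mu\propto e^{-U}$. By Pr\'ekopa's theorem, its $y$-marginal is $1$-strongly log-concave and hence has gap at least one. Integration by parts gives $\E_\mu|y|^2\le\E_\mu[y\cdot\nabla_yU]=k$. Therefore $\E_\mu r_+^2\le\Var_\mu|y|\le1$. By convexity,
\[
  s\,\partial_sU\ge\Psi(s,y)-\Psi(0,y)\ge|s|-\tfrac12-r_+^2 .
\]
Since $\E_\mu[s\,\partial_sU]=1$, this gives $\E_\mu|s|\le5/2$. Comparing a $1$-Lipschitz function $u(s,y)$ with $u(0,y)$ shows that $\sigma(\mu)\le7$. By (F4), $\gap(\mu)\ge c$.

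Under either Gibbs law, property (ii) gives $k=\E[\omega|y|]\ge4k\,\Pp(|y|>2\sqrt k)$. The two laws have the same conditional distribution on $\{|y|\le2\sqrt k\}$, so their total variation distance is at most $1/4$. By (F4), the law proportional to $e^{-\widetilde U}$ also has gap at least $c$.

\textbf{Step 2: the radius of the Euler chain.}
Fix $V\in\{U,\widetilde U\}$ and $h\le1/8$. Let $(s_j,y_j)$ be the stationary Euler chain for $V$. Suppose first that $h^2k\ge1$, so that $hk\ge8$. Define
\[
  \omega_0(t)=t+2(t-\sqrt k)_+,\qquad
  \phi(t)=\bigl\{(t-h\omega_0(t))^2+2h(k-1)\bigr\}^{1/2}.
\]
The function $\phi$ is nondecreasing and $(1-h)$-Lipschitz on $[0,\infty)$. Given $(s_0,y_0)$, the variable $|y_1|$ has second moment $(|y_0|-h\omega)^2+2hk$ and, by (F1), variance at most $2h$. By (ii), its conditional mean is at least $\phi(|y_0|)$.

Put $r_\star=h\sqrt k/16$ and $t_\star=\sqrt k+r_\star$. Then
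\[
  t_\star^2-\bigl(t_\star-h\omega_0(t_\star)\bigr)^2
  \le hk\Bigl(1+\frac{3h}{16}\Bigr)\Bigl(2-\frac{7h}8\Bigr)
  \le2hk-\frac{h^2k}2\le2h(k-1).
\]
Thus $\phi(t_\star)\ge t_\star$, and so $(t_\star-\phi(t))_+\le(1-h)(t_\star-t)_+$. Splitting $|y_1|$ into its conditional mean and a centered part gives
\[
  \E(t_\star-|y_1|)_+^2\le(1-h)^2\,\E(t_\star-|y_0|)_+^2+2h .
\]
By stationarity, $\E(r_\star-r)_+^2\le2$. Hence $\Pp(r<r_\star/2)\le8/r_\star^2$.

\textbf{Step 3: the free coordinate.}
Stationarity of $s^2$ and (i) give
\[
  \E|s\,\partial_sV|=\E[s\,\partial_sV]=1+\tfrac h2\E(\partial_sV)^2\le2 .
\]
By (iii), $\partial_sV$ vanishes when $r\ge r_\star/2$ and $|s|<r_\star^2/36$. Therefore $\E|\partial_sV|\le(8+72)/r_\star^2$. Together with (i), which also covers the case $h^2k<1$, this yields
\[
  \E|\partial_sV|\le q:=\min\{1,C/(h^2k)\}.
\]
Choose $n$ with $1/(8q^2)\le hn\le1/(4q^2)$. The increment $s_n-s_0$ is an $N(0,2hn)$ variable minus $h\sum_{j<n}\partial_sV(s_j,y_j)$. Hence
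\[
  2\E|s_0|\ge\E|s_n-s_0|\ge\sqrt{hn}-hnq\ge\tfrac12\sqrt{hn}\ge\frac1{6q}.
\]
By symmetry and uniqueness of the invariant law, $\E s_0=0$. Testing the Poincar\'e inequality with $s$ gives
\[
  \hg\le144q^2\le\frac{C}{(1+h^2d)^2}.
\]
For $V=U$, this is (a). For $V=\widetilde U$ and $h=1/8$, we have $\eta=hG^2\asymp d$, and this is (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two-point curvature of MYULA synchronizes chains with shared noise even when the potential has no strong convexity. At every step size with $hL_\lambda\le1$, the synchronization time is the Poincar\'e constant of the invariant law, up to logarithms. That constant exceeds the Poincar\'e constant of the smoothed target by at most a factor $C(1+\eta)^2$, and this factor is attained.

Two points remain open. We do not know whether the factor $1+hL_\lambda\ell$ in Theorem~\ref{thm:contraction} can be removed at the largest step sizes. Also, our examples have $f=0$ or $g=0$, so they do not show that the mixed contribution $hG\sqrt{\tau_f}$ to $\eta$ is necessary.

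\appendix

\section{Facts About the Euler Kernel}\label{app:kernel}

\subsection{The invariant law}

Let $x_\star$ minimize $U_\lambda$. Convexity and integrability of $e^{-U_\lambda}$ imply that $U_\lambda$ grows at least linearly. Cocoercivity and \eqref{eq:step} give
\[
  |Tx-x_\star|^2\le|x-x_\star|^2-h\,\nabla U_\lambda(x)\cdot(x-x_\star)
  \le|x-x_\star|^2-h\{U_\l(x)-U_\lambda(x_\star)\}.
\]
Consequently, $F(x)=|x-x_\star|^4$ satisfies $QF\le F-a_1|x-x_\star|^3+a_2$, with positive constants $a_1,a_2$ that depend on the target and on $h$. The transition density is continuous and positive. The Foster--Lyapunov criterion \citep[Chapter~14]{MT} gives a unique invariant law, and this law has a finite third moment. It is a Gaussian convolution, so its density is positive.

\subsection{Proof of Lemma~\ref{lem:kernel}}

The Lipschitz bounds on $\Phi_n$ hold because $T$ is $1$-Lipschitz. Inequality \eqref{eq:harnack} is a discrete form of the Harnack inequality of \citet{Wang}, and we use the usual shift argument (compare \citep{ATmix}). Let $X_k=\Phi_k(y)$ and $X_0'=x$. For $k<n$, put
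\[
  X'_{k+1}=T(X_k')+\xi_{k+1}+v_k,\qquad v_k=\frac{T(X_k)-T(X_k')}{n-k}.
\]
By induction, $|X_k-X_k'|\le(1-k/n)|x-y|$. Thus $X_n'=X_n$ and $|v_k|\le|x-y|/n$. Under the probability with density
\[
  Z=\exp\Bigl\{-\sum_{k<n}v_k\cdot\xi_{k+1}-\frac12\sum_{k<n}|v_k|^2\Bigr\},
\]
the process $X'$ is the chain started at $x$. Hence $Q^nu(x)=\E[Zu(X_n)]$, while $\E Z^2\le e^{|x-y|^2/n}$. Cauchy--Schwarz proves \eqref{eq:harnack}. For $0\le u\le1$, it also gives
\[
  |Q^nu(x)-Q^nu(y)|\le\bigl(e^{|x-y|^2/n}-1\bigr)^{1/2}.
\]
Subdividing the segment $[x,y]$ yields the Lipschitz constant $n^{-1/2}$.\qed

\end{document}
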